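# A Short Convergence Proof for Controlled-Precision Mode-Switching Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short, self-contained proof of the convergence theorem for the adaptive-precision mode-scheduling algorithm of Wardi, Egerstedt, and Twu. The theorem says that the algorithm can jam only at a stationary schedule, and that otherwise the optimality function has upper limit zero along the iterates. We assume $C^2$ data, integration grids that contain the switching times, and two conditions used tacitly in the original analysis: the trajectories are uniformly bounded, and the approximate costs are bounded from below. One summation by parts analyzes the Armijo test that is actually computed, and a weighted sum of the cost and the optimality function then yields convergence. No comparison with the exact algorithm is needed.**

## I. Introduction

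Consider the switched-mode system

$$\dot x=f(x,v),\qquad x(0)=x_0, \tag{1}$$

whose state $x$ lies in $R^d$ and whose mode $v$ ranges over a finite set $V$. A *schedule* $\sigma$ partitions $[0,t_f)$ into finitely many intervals $[\tau_{i-1},\tau_i)$ and assigns a mode to each. We write $v_\sigma$ for the resulting control, $x_\sigma$ for its trajectory, and $\Sigma$ for the set of schedules. The problem is to minimize over $\Sigma$ the cost

$$J(\sigma)=\int_0^{t_f}L(x_\sigma(t))\,dt. \tag{2}$$

Wardi, Egerstedt, and Twu [11] gave an algorithm for this problem that uses Euler approximations $J^n$ of $J$ at increasing precision levels $n$. We study it under the following assumptions.

*Assumption 1:* The functions $L$ and $f(\cdot,v)$, $v\in V$, are $C^2$ on $R^d$.

*Assumption 2:* (i) The trajectories $x_\sigma$, $\sigma\in\Sigma$, exist on $[0,t_f]$ and lie in a common bounded set. (ii) For each $n$, the values of $J^n$ are bounded from below.

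Assumption 1 is that of [11]. Assumption 2 is not displayed there, but part (i) underlies the error bounds that [11] takes to be uniform over $\Sigma$, and part (ii) is invoked in its convergence proof. Both parts hold if $f$ has at most linear growth. Section IV shows that the theorem is false without some boundedness condition.

The algorithm is an implementable form of the method of Wardi and Egerstedt [10]. That method changes the mode on a set where the insertion gradient [3] is strongly negative, and selects the measure of the set by an Armijo rule. The idea of raising the precision adaptively comes from Polak [6]. Other descent methods for switched systems use projections [1] or relaxations [8]. Changing a control on a small set according to the maximum principle is also the basis of the successive-approximation methods surveyed in [2], and of a recent method for elliptic equations [9]. These works analyze different algorithms, and the only earlier proof we know of the theorem considered here is that of [11, Proposition 2].

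That proof compares the implementable algorithm with the exact one. It traps the computed set of mode changes between two exact sets, and shows that the computed modes are nearly optimal. It then imports a sufficient-descent theorem, whose basic version is proved in [10] by inserting intervals one at a time.

We dispense with these three steps and estimate the increment of the *discrete* cost directly. This also settles a point passed over in [11]. The Armijo test involves $J^n$, and a step may be far shorter than the error in $J^n$, so descent of $J$ does not by itself show that the test is passed.

Our tools have precedents. Lemma 1 is a discrete form of the classical increment formula associated with Rozonoer [7]; compare [9, Theorem 2.3]. Lemma 2 quantifies an observation made in [10, Corollary 3] and reused in [11]. Potentials that combine the cost with a measure of stationarity are familiar from the analysis of inexact line searches, for example [5].

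Section II recalls the optimality function and the standard estimates for Euler's method. Section III states the algorithm and proves its convergence. Section IV gives two examples concerning the hypotheses, and Section V concludes.

## II. Problem Formulation and Established Results

Let $H(x,p,v):=L(x)+p^Tf(x,v)$. The costate $p_\sigma$ solves

$$\dot p=-\nabla_xH(x_\sigma,p,v_\sigma),\qquad p(t_f)=0, \tag{3}$$

and the *insertion gradient* of the mode $w$ at time $s$ is

$$D_{\sigma,s,w}:=p_\sigma(s)^T\big(f(x_\sigma(s),w)-f(x_\sigma(s),v_\sigma(s))\big). \tag{4}$$

Put $D_{\sigma,s}:=\min_{w}D_{\sigma,s,w}$ and $D_\sigma:=\inf_sD_{\sigma,s}$. Both are nonpositive, and the time $s=t_f$ can be ignored because $p_\sigma(t_f)=0$. The quantity $D_\sigma$ is the *optimality function*, and $\sigma$ is *stationary* if $D_\sigma=0$.

A *grid* $\mathcal G=\{0=t_0<\dots<t_r=t_f\}$ has cells $I_i:=[t_i,t_{i+1})$ of lengths $h_i$, and its *gap* is $\max_ih_i$. It is *left complete* for $\sigma$ if it contains the switching times of $\sigma$. In that case $v_\sigma$ has a constant value $v_i$ on $I_i$, and Euler's method reads

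$$\begin{aligned}
x_{i+1}&=x_i+h_if(x_i,v_i), & J^{\mathcal G}(\sigma)&:=\sum_{i<r}h_iL(x_i),\\
p_i&=p_{i+1}+h_i\nabla_xH(x_i,p_{i+1},v_i),\qquad & p_r&=0.
\end{aligned} \tag{5}$$

Throughout, primes mark quantities belonging to a second schedule $\sigma'$, and $\mu$ is Lebesgue measure. The constants implied by $O(\cdot)$ depend only on $f$, $L$, $x_0$, and $t_f$.

The only background we need is the following textbook fact (cf. [4], [6]). We include the argument to show that the number of switching times plays no role.

*Fact 1:* The functions $x_\sigma$ and $p_\sigma$ are bounded and Lipschitz in time, uniformly in $\sigma$. Moreover, there is $\delta_*>0$ such that the following hold for grids $\mathcal G$ of gap at most $\delta\le\delta_*$.

(i) If $\mathcal G$ is left complete for $\sigma$, then $x_i-x_\sigma(t_i)$, $p_i-p_\sigma(t_i)$, and $J^{\mathcal G}(\sigma)-J(\sigma)$ are $O(\delta)$.

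(ii) If $\mu\{v_{\sigma'}\ne v_\sigma\}\le\lambda$, then $x_{\sigma'}-x_\sigma$ and $p_{\sigma'}-p_\sigma$ are $O(\lambda)$. If $\mathcal G$ is left complete for both schedules, then also $x_i'-x_i=O(\lambda)$.

*Proof:* Suppose first that $f$ and $L$ have compact support. Then (3) is a linear equation with uniformly bounded coefficients, and the first assertion follows.

For the rest, apply Gronwall's inequality to the state and then, backward in time, to the costate. Its discrete form says that $z_0=0$ and $|z_{i+1}|\le(1+O(h_i))|z_i|+b_i$, with defects $b_i\ge0$, imply $\max_i|z_i|=O(\sum_ib_i)$. In (i) the mode is constant on each cell, so $b_i=O(h_i\delta)$; the bound for the cost is then a Riemann-sum estimate. In (ii) the defect per unit time is $O(1)$ where the controls differ. Elsewhere it is zero for the state and $O(\lambda)$ for the costate. Its total is therefore $O(\lambda)$.

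In general, multiply $f$ and $L$ by a smooth cutoff that equals 1 within distance 2 of the set in Assumption 2(i). By (i), for small $\delta_*$ the Euler points stay within distance 1 of that set, where the cutoff changes nothing. ■

In particular, $J(\sigma)$ and $D_\sigma$ are bounded on $\Sigma$.

## III. Implementable Algorithm

Fix $0<\alpha<\eta<1$, $\beta\in(0,1)$, and a positive sequence $\delta_n\downarrow0$. At level $n$ the algorithm holds a grid $\mathcal G^n$ of gap less than $\delta_n$, with nodes $t_i$ and cells $I_i$. The notation follows [11].

- $x^n_\sigma$, $p^n_\sigma$, and $J^n(\sigma)$ are computed by (5) on $\mathcal G^n$ with the switching times of $\sigma$ adjoined. Reference [11] requires integration grids to contain these times, and Example 1 shows why.
- $D^n_{\sigma,t_i,w}$ is given by (4) with $x^n_\sigma$ and $p^n_\sigma$ in place of $x_\sigma$ and $p_\sigma$. Its minimum over $w$ is $D^n_{\sigma,t_i}$, attained at a chosen mode $w^n(\sigma,t_i)$. Further, $D^n_\sigma:=\min_iD^n_{\sigma,t_i}\le0$.
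- $S^n_{\sigma,\eta}$ is the nonempty union of the cells $I_i$ for which $D^n_{\sigma,t_i}\le\eta D^n_\sigma$.
- For $0<\lambda\le\mu(S^n_{\sigma,\eta})$, the set $S^n(\lambda)\subset S^n_{\sigma,\eta}$ has measure $\lambda$ and is a finite union of intervals $[a,b)$ with $a\in\mathcal G^n$. Its choice is otherwise arbitrary. The schedule $\sigma^n(\lambda)$ has the mode $w^n(\sigma,t_i)$ on each $S^n(\lambda)\cap I_i$, and agrees with $\sigma$ elsewhere.
- The trial steps are $\lambda_j:=\beta^j\mu(S^n_{\sigma,\eta})$, $j\ge0$. We call $\lambda_0$ the *full step*.
- $j^n(\sigma)$ is the least $j$ that passes the Armijo test
$$J^n(\sigma^n(\lambda_j))-J^n(\sigma)\le\alpha\lambda_jD^n_\sigma, \tag{6}$$
or $\infty$ if none does. When it is finite, $\lambda^n(\sigma):=\lambda_{j^n(\sigma)}$.

All $O(\cdot)$ estimates below concern gaps at most $\delta_*$. If $\mathcal G^n$ is left complete for $\sigma$, then Fact 1(i) gives

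$$D^n_{\sigma,t_i,w}=D_{\sigma,t,w}+O(\delta_n)\quad(t\in I_i),\qquad\text{and hence}\qquad D^n_\sigma=D_\sigma+O(\delta_n). \tag{7}$$

The first lemma compares two costs computed on the same grid. Its error term carries a factor $\lambda$, so it remains useful for steps much shorter than the gap.

*Lemma 1:* Let $\mathcal G$ have gap at most $\delta$ and be left complete for $\sigma$ and $\sigma'$. If $\mu\{v_{\sigma'}\ne v_\sigma\}\le\lambda$, then

$$J^{\mathcal G}(\sigma')-J^{\mathcal G}(\sigma)=\int_0^{t_f}D_{\sigma,t,v_{\sigma'}(t)}\,dt+O\big(\lambda(\lambda+\delta)\big). \tag{8}$$

*Proof:* Put $z_i:=x_i'-x_i$, which is $O(\lambda)$ by Fact 1(ii). Since $z_0=0$ and $p_r=0$, the sum $\sum_{i<r}(p_{i+1}^Tz_{i+1}-p_i^Tz_i)$ vanishes. Adding it to the left side of (8) and using (5) gives

$$\sum_{i<r}h_i\Big[H(x_i',p_{i+1},v_i')-H(x_i,p_{i+1},v_i)-\nabla_xH(x_i,p_{i+1},v_i)^Tz_i\Big].$$

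Where $v_i'=v_i$, the bracket is $O(\lambda^2)$ by Taylor's theorem, and the integrand in (8) is zero. The other cells have total length at most $\lambda$. For $t$ in such a cell, the bracket is $D_{\sigma,t,v_i'}+O(\lambda+\delta)$ by Fact 1. ■

The second lemma describes the effect of a full step on the optimality function.

*Lemma 2:* Let $\mathcal G^n$ be left complete for $\sigma$, and let $\sigma':=\sigma^n(\lambda_0)$. Then $\mathcal G^n$ is left complete for $\sigma'$, and

$$|D_{\sigma'}|\le\eta|D_\sigma|+O(\lambda_0+\delta_n). \tag{9}$$

*Proof:* We have $S^n(\lambda_0)=S^n_{\sigma,\eta}$, so only whole cells are changed. This proves the first claim. For $t\in I_i$ and $w\in V$, Fact 1 gives

$$D_{\sigma',t,w}=p_i^T\big(f(x_i,w)-f(x_i,v_i')\big)+O(\lambda_0+\delta_n),$$

where $x_i$ and $p_i$ are the Euler values for $\sigma$. If $I_i\subset S^n_{\sigma,\eta}$, then $v_i'$ minimizes $p_i^Tf(x_i,\cdot)$, so the leading term is nonnegative. Otherwise $v_i'=v_i$, and the leading term is $D^n_{\sigma,t_i,w}>\eta D^n_\sigma$. In both cases it is at least $\eta D^n_\sigma$. Take the infimum over $t$ and $w$, and use (7). ■

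We next show that, away from stationarity, the Armijo step is either full or bounded away from zero.

*Proposition 1:* For every $\zeta>0$ there are $\gamma>0$ and $n_0$ with the following property. If $n\ge n_0$, $D_\sigma\le-\zeta$, and $\mathcal G^n$ is left complete for $\sigma$, then $j^n(\sigma)$ is finite, and either $j^n(\sigma)=0$ or $\lambda^n(\sigma)>\gamma$.

*Proof:* Let $\sigma':=\sigma^n(\lambda_j)$, and let $\mathcal G$ be $\mathcal G^n$ with the switching times of $\sigma'$ adjoined. By (7), the integrand in (8) is at most $\eta D^n_\sigma+O(\delta_n)$ on $S^n(\lambda_j)$. It vanishes elsewhere. Hence Lemma 1 gives a constant $K>0$, depending only on the problem data, such that

$$J^n(\sigma')-J^n(\sigma)\le\lambda_j\big(\eta D^n_\sigma+K\lambda_j+K\delta_n\big)+e,\qquad e:=J^{\mathcal G}(\sigma)-J^{\mathcal G^n}(\sigma). \tag{10}$$

Here $e=O(\delta_n)$ by Fact 1(i). If $j=0$, then $\mathcal G=\mathcal G^n$ by Lemma 2, so $e=0$.

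Put $c:=(\eta-\alpha)\zeta/(2K)$ and $\gamma:=\beta c$, and take the least $j$ with $\lambda_j\le c$. Either $j=0$ or $\lambda_j>\gamma$, and in both cases $e/\lambda_j=O(\delta_n/\gamma)$. By (10) and (7),

$$\frac{J^n(\sigma')-J^n(\sigma)}{\lambda_j}-\alpha D^n_\sigma\le-\frac{(\eta-\alpha)\zeta}{2}+O\Big(\delta_n+\frac{\delta_n}{\gamma}\Big).$$

The right side is negative for all $n\ge n_0$, with $n_0$ independent of the schedule and the grid. Thus $j$ passes (6), so $j^n(\sigma)\le j$ and $\lambda^n(\sigma)\ge\lambda_j$. ■

We now state the algorithm of [11]. It uses positive sequences $\epsilon_{1,n}\downarrow0$ and $\epsilon_{2,n}\downarrow0$, and a sequence $M_n\uparrow\infty$. No relation among their rates and that of $\delta_n$ is assumed.

*Algorithm 1:*

*Step 0:* Choose $\sigma_0\in\Sigma$, and put $k=0$, $n=1$.

*Step 1:* Choose a grid $\mathcal G^n$ of gap less than $\delta_n$ that is left complete for $\sigma_k$.

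*Step 2:* If $D^n_{\sigma_k}>-\epsilon_{1,n}$, increase $n$ by one and return to Step 1.

*Step 3:* If $\mu(S^n_{\sigma_k,\eta})<\epsilon_{2,n}$, increase $n$ by one and return to Step 1.

*Step 4:* If $j^n(\sigma_k)>M_n$, increase $n$ by one and return to Step 1.

*Step 5:* Put $\sigma_{k+1}:=\sigma_k^n(\lambda^n(\sigma_k))$, increase $k$ by one, and return to Step 2.

The algorithm *jams* at $\sigma_k$ if it never reaches Step 5 from that schedule. The following is the main result of [11].

*Proposition 2:* Let Assumptions 1 and 2 hold. (i) If Algorithm 1 jams at $\sigma_k$, then $\sigma_k$ is stationary. (ii) If it never jams, then

$$\limsup_{k\to\infty}D_{\sigma_k}=0. \tag{11}$$

*Proof:* (i) Suppose that the algorithm jams at $\sigma$ and that $D_\sigma<0$. Then $n\to\infty$, and each new grid is left complete for $\sigma$. We check that Steps 2–4 cause no refinement when $n$ is large.

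For Step 2, (7) gives $D^n_\sigma\to D_\sigma<0$. For Step 3, the function $t\mapsto D_{\sigma,t}$ is right-continuous, so it is at most $\frac{1+\eta}{2}D_\sigma$ on some interval of positive length. By (7), this fixed interval lies in $S^n_{\sigma,\eta}$ for large $n$. For Step 4, Proposition 1 gives $j^n(\sigma)=0$ or $\beta^{j^n(\sigma)}t_f>\gamma$, so $j^n(\sigma)$ is eventually bounded. Hence Step 5 is reached, a contradiction.

(ii) Let $n(k)$ and $\ell_k$ be the level and the step size with which Step 5 is executed at $\sigma_k$. Each execution at level $n$ lowers $J^n$ by at least $\alpha\beta^{M_n}\epsilon_{1,n}\epsilon_{2,n}$. By Assumption 2(ii), each level has only finitely many executions, so $n(k)\to\infty$.

Call $k$ *regular* if $\mathcal G^{n(k)}$ is left complete for $\sigma_k$. The first execution at any level is regular, by Step 1. Thus there are infinitely many regular indices. If $k<k'$ are consecutive ones, then the executions $k,\dots,k'-1$ all take place at the level $n=n(k)$.

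Suppose that (11) fails, so that $D_{\sigma_k}\le-\zeta$ for some $\zeta>0$ and all large $k$. Take $\gamma$ from Proposition 1, and let $k<k'$ be large consecutive regular indices. Since $J^n(\sigma_{k'})\le J^n(\sigma_{k+1})$, the test (6), together with (7) and Fact 1(i), gives

$$J(\sigma_{k'})-J(\sigma_k)\le-\alpha\zeta\ell_k+O(\delta_n). \tag{12}$$

There is also a constant $C>0$, independent of $k$, such that

$$|D_{\sigma_{k'}}|\le\eta|D_{\sigma_k}|+C\ell_k+O(\delta_n). \tag{13}$$

Indeed, if the step $\ell_k$ is full, then Lemma 2 shows that $k'=k+1$ and gives (13). Otherwise $\ell_k>\gamma$, and it suffices to take $C\ge\sup_\sigma|D_\sigma|/\gamma$.

Now put $\Phi(\sigma):=CJ(\sigma)+\alpha\zeta|D_\sigma|$. When (12) and (13) are combined with these weights, the terms in $\ell_k$ cancel:

$$\Phi(\sigma_{k'})-\Phi(\sigma_k)\le-\alpha(1-\eta)\zeta^2+o(1)\qquad(k\to\infty).$$

So $\Phi(\sigma_k)\to-\infty$ along the regular indices. This is impossible, because $\Phi$ is bounded on $\Sigma$. ■

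*Remark:* The proof also covers two variations in the implementation. First, one may adjoin the switching times of $\sigma_{k+1}$ to $\mathcal G^n$ after each Step 5, so that the grid is always left complete. This leaves $J^n(\sigma_{k+1})$ unchanged and makes every index regular. Assumption 2(ii) then refers to all the costs computed at level $n$. Second, the algorithm may compute its costate by any variant of Euler's method with error $O(\delta_n)$. The particular recursion in (5) is needed only for the multipliers in the proof of Lemma 1.

## IV. Examples

The following examples are not used in the proof. They explain the two points that we have made explicit in the formulation.

*Example 1.* The cost of a trial schedule must take its switching times into account. Let $\dot x=v$, $V=\{1,-3\}$, $x_0=0$, $t_f=1$, $L(x)=x^2$, and $\eta=3/4$. For $v_\sigma\equiv1$ we have $J(\sigma)=1/3$ and $D_{\sigma,t}=-4(1-t^2)$. Also $S^n_{\sigma,\eta}=[0,a_n)$ with $a_n\to1/2$. The limiting cost of the full step is therefore at least $\int_0^{1/2}9t^2dt=3/8>1/3$.

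Let $S^n(\lambda)$ consist of the same initial fraction of every cell of $S^n_{\sigma,\eta}$. If Euler's method sampled the control only on $\mathcal G^n$, every trial step would receive the cost of the full step. For small $\delta_1$ all Armijo tests would fail, and the algorithm would jam at $\sigma$ although $D_\sigma=-4$.

*Example 2.* Assumption 1 is not sufficient, even if all trajectories exist on $[0,t_f]$. Let $x=(y,z)$, $x_0=(0,1)$, $V=\{1,-1\}$, $t_f=1$, $L=-z$, and

$$\dot y=v,\qquad\dot z=(1-y^2)z^2.$$

With $q(t):=\int_0^ty^2\,ds$, we have $z(t)=1/(1-t+q(t))$. This is finite on $[0,1]$ because $a:=q(1)\in(0,1/3]$.

Write $p=(p_y,p_z)$. Equation (3) gives $\frac{d}{dt}(p_zz^2)=z^2$, and hence $\dot p_y=-2y\int_t^1z^2ds$. Integrating by parts, we obtain

$$D_\sigma\le\int_0^1D_{\sigma,t,-v_\sigma(t)}\,dt=-2\int_0^1p_y\dot y\,dt=-4\int_0^1qz^2\,dt.$$

Since $|y|\le1$, we have $q\ge a/2$ and $z\ge2/(3a)$ on $[1-a/2,1]$. Thus $D_\sigma\le-4/9$ for every schedule, and neither conclusion of Proposition 2 can hold.

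## V. Conclusions

Under Assumptions 1 and 2, the convergence of the algorithm of [11] follows from one dichotomy. On a fine left-complete grid and away from stationarity, an Armijo step is either long or full. A long step lowers the cost by a definite amount, while a short full step contracts the optimality function. A single bounded potential records both kinds of progress, so the iterates cannot stay away from stationarity forever.

## References

[1] T.M. Caldwell and T.D. Murphey. Projection-Based Iterative Mode Scheduling for Switched Systems. arXiv:1709.02405.

[2] F.L. Chernous'ko and A.A. Lyubushin. Method of Successive Approximations for Solution of Optimal Control Problems. *Optimal Control Applications and Methods*, Vol. 3, pp. 101-114, 1982.

[3] M. Egerstedt, Y. Wardi, and H. Axelsson. Transition-Time Optimization for Switched-Mode Dynamical Systems. *IEEE Transactions on Automatic Control*, Vol. 51, pp. 110-115, 2006.

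[4] C.W. Gear. *Numerical Initial Value Problems in Ordinary Differential Equations*. Prentice Hall, 1971.

[5] C. Paquette and K. Scheinberg. A Stochastic Line Search Method with Convergence Rate Analysis. arXiv:1807.07994, 2018.

[6] E. Polak. *Optimization: Algorithms and Consistent Approximations*. Springer-Verlag, 1997.

[7] L.I. Rozonoer. L.S. Pontryagin's Maximum Principle in the Theory of Optimum Systems, I-III. *Automation and Remote Control*, Vol. 20, 1959.

[8] R. Vasudevan, H. Gonzalez, R. Bajcsy, and S.S. Sastry. Consistent Approximations for the Optimal Control of Constrained Switched Systems. arXiv:1208.0062, 2012.

[9] D. Wachsmuth. A Numerical Solution Approach for Non-Smooth Optimal Control Problems Based on the Pontryagin Maximum Principle. arXiv:2406.19010, 2024.

[10] Y. Wardi and M. Egerstedt. Algorithm for Optimal Mode Scheduling in Switched Systems. arXiv:1107.3099, 2011.

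[11] Y. Wardi, M. Egerstedt, and P. Twu. A Controlled-Precision Algorithm for Mode-Switching Optimization. *Proc. 51st IEEE Conference on Decision and Control*, 2012.
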